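\documentclass[letterpaper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\cL}{\mathcal L}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\off}{\mathrm{OFF}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Tdiv}{T_{\mathrm{div}}}
\newcommand{\Tdy}{T_{\mathrm{dy}}}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}

\begin{document}

\title{How Throughput Scales with Speed-up:\\
Divisible Packet Lengths under Adversarial Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic online scheduling on a link with adversarial arrivals and
jamming, when every packet length divides all longer ones. Jurdzi\'nski, Kowalski
and Lory\'s proved that the optimal relative throughput is $1/2$ at speed-up $1$
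and $1$ at speed-up $2$, and read this as linear scalability. We ask whether the
throughput really is linear in between, and show that in the worst case it is not.
For lengths that are powers of two we determine the worst case exactly. It is a
staircase, equal to $1-1/(2m-1+2^{1-m})$ for speed-ups $2-2^{1-m}\le s<2-2^{-m}$,
$m=1,2,\ldots$. For general divisible lengths the same values hold when $s<7/4$,
and at most one step of the staircase is lost afterwards. Hence guaranteeing
throughput $1-\varepsilon$ takes speed-up $2-\Theta(2^{-1/(2\varepsilon)})$.
The linear law $s/2$ does hold in the limit of widely separated lengths. These
results rest on an exact characterization of the optimal relative throughput, for
every divisible set of lengths and every speed-up, by a problem with one
error-free period and no arrivals.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A faster transmitter can make up for not knowing when a link will be jammed.
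Suppose that each packet length divides the next one. Jurdzi\'nski, Kowalski and
Lory\'s~\cite{JKL} showed that an online scheduler can then secure half of the
offline throughput at equal speed, and all of it at double speed. A footnote in
their paper explains the choice of speed-up $2$ by the expectation that relative
throughput scales linearly with speed-up. Their theorems concern only the two
endpoints, whereas a designer who pays for speed needs the curve between them.
Does speed-up $1.9$ secure $95\%$ of the offline throughput? We will see that
this guarantee needs speed-up above $1.999$.

\paragraph{Our Approach.}
We separate the management of queues from the choice of what to send after an
error. The first task is handled by attaching weights to packet lengths and
adjusting them as the execution goes on. The second becomes a combinatorial
problem: given the weights, find one sequence of packets that is valuable enough
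wherever an error cuts it. The separation loses nothing, so both algorithms and
impossibility results can be obtained from the combinatorial problem.

\paragraph{Our Contribution.}
All results concern deterministic algorithms that know the speed-up $s$ and the
finite, divisible set of packet lengths. In Section~\ref{s:fixed} we characterize
the optimal relative throughput for every such set and every $s\ge1$
(Theorem~\ref{t:char}).

In Section~\ref{s:worst} we study the worst case over sets of lengths
(Theorem~\ref{t:stairs}). For $m\ge1$ put
\[
s_m=2-2^{1-m},\qquad \Lambda_m=2m-2+2^{1-m},\qquad
T_m=\frac{\Lambda_m}{1+\Lambda_m}\ .
\]
For lengths that are powers of two, the optimal worst-case relative throughput is
exactly $T_m$ on the whole interval $[s_m,s_{m+1})$:
\begin{center}
\begin{tabular}{c|ccccc}
speed-up & $[1,3/2)$ & $[3/2,7/4)$ & $[7/4,15/8)$ & $[15/8,31/16)$ & $\cdots$\\
\hline
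throughput & $1/2$ & $5/7$ & $17/21$ & $49/57$ & $\cdots$
\end{tabular}
\end{center}
For general divisible lengths we prove the same value when $m\le2$. When $m\ge3$
we do not determine it exactly. We show that it lies in $[T_{m-1},T_m]$ and tends
to $T_m$ at the right end of the interval. For both classes, the worst-case
throughput is below $s/2$ for all $s\in(1,2)$, and its distance from $1$ is
$1/(2\log\frac1{2-s}+O(1))$. (Logarithms are binary.)

We also identify a regime in which the expectation of~\cite{JKL} is correct. If
there are at least two lengths, consecutive ones differ by a factor at least $r$,
and $1\le s\le2$, then the optimal relative throughput is $s/2\pm O(1/r)$,
whatever the number of lengths (Theorem~\ref{t:sep}). Finally, in contrast to the
case $s=1$, the optimum for a set of lengths need not be determined by its worst
pair (Corollary~\ref{c:pairs}).

\paragraph{Previous and related work.}
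Fern\'andez Anta et al.~\cite{AGKWZ} introduced the model and solved it for two
lengths without speed-up. The paper~\cite{JKL} extended the solution to any
number of lengths, where the worst pair determines the answer, and gave the
algorithm for speed-up $2$ mentioned above. For two lengths, the speed-up needed
to keep up with the offline schedule was studied in~\cite{AGKZ,KWZ}. Four
standard scheduling policies were analyzed under speed-up in~\cite{AGKZ18}.

The closest work is that of B\"ohm, Je\.z, Sgall and Vesel\'y~\cite{BJSV}, who
analyzed one algorithm over a whole range of speeds. For arbitrary lengths it
achieves relative throughput at least $s/(s+2)$, and $1$ at $s=4$. They also
proved that no speed-up below $2$ gives $1$-competitiveness for all pairs of
divisible lengths. As far as we know, the best guarantee stated so far for all
divisible sets and $1<s<2$ is $1/2$, and the optimal value was not known at any
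point of this interval.

We use several earlier ideas. The decomposition of an execution in
Lemma~\ref{l:alg} follows the critical times of~\cite{BJSV}. There, an inequality
is required separately in each error-free segment, while we enforce it only on
average. We do so by Blackwell's approachability method~\cite{Bla}, in the form
of regret matching~\cite{HM} with regrets truncated at zero~\cite{Tam}. An
adversary that re-injects exactly what it has sent appears in~\cite{AGKZ} for two
lengths. Sending a preamble of short packets after each error goes back
to~\cite{AGKWZ,AGKZ,JKL}.

\section{Model}

A sender with an unbounded queue transmits packets one at a time. Their lengths
belong to a known set $\cL=\{\ell_1<\dots<\ell_k\}$. The set is \emph{divisible}
if all ratios $\ell_{i+1}/\ell_i$ are integers, and \emph{dyadic} if they are all
powers of two. Every set of lengths in this paper is divisible.

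\paragraph{Arrivals and jamming errors.}
Time is continuous and starts at $0$. An adversary chooses the arrivals and the
times of errors, finitely many in each bounded interval. An error destroys the
transmission in progress. The sender notices this at once, and the packet stays
in the queue. As in~\cite{BJSV}, a transmission that ends or starts exactly at
the time of an error is not affected by it. The sender may stay idle, but it
does not abort transmissions.

\paragraph{Resource augmentation.}
An online algorithm with speed-up $s\ge1$ needs time $\ell/s$ for a packet of
length $\ell$. An offline schedule needs time $\ell$.

\paragraph{Efficiency metric.}
Let $L_\alg(t)$ and $L_\off(t)$ be the total lengths delivered by time $t$ by an
online algorithm $\alg$ and by an offline schedule $\off$. The \emph{relative
throughput} of $\alg$ is the infimum of
$\liminf_{t\to\infty}L_\alg(t)/L_\off(t)$ over all arrival and error patterns and
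all $\off$ with $L_\off(t)\to\infty$. We write $T(\cL,s)$ for its supremum over
deterministic online algorithms. The infimum of $T(\cL,s)$ over divisible sets
is denoted by $\Tdiv(s)$, and over dyadic sets by $\Tdy(s)$.

This metric ignores sublinear additive terms. Our algorithm has such a term,
while those of~\cite{BJSV} have constant ones.

\section{Packet Scheduling for a given set of lengths}\label{s:fixed}

Short packets are the safe choice after an error. However, an algorithm that
spends long error-free periods on them may later have nothing that fits into
short periods. Our algorithm therefore gives a bonus to long packets, according
to how far behind it may be on them.

A \emph{weighted set} $(A,F)$ consists of a nonempty divisible set
$A=\{a_1<\dots<a_d\}$ and a nondecreasing function $F:A\to[0,\infty)$. Put
$p_1=F(a_1)$ and $p_j=F(a_j)-F(a_{j-1})$ for $j>1$. For a finite sequence or
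multiset $U$ over $A$, let $|U|$ be its total length, and let $|U|_{\ge a}$ be
the total length of its elements that are at least $a$. Write
$\fl{\tau}{a}=a\lfloor\tau/a\rfloor$, and define
\[
\val(U)=\sum_{a\in U}(1+F(a))\,a=|U|+\sum_j p_j|U|_{\ge a_j}\ ,\qquad
\opt(\tau)=\sum_j p_j\fl{\tau}{a_j}\ .
\]
The \emph{greedy packing} of $\tau$ repeatedly takes the longest length that
still fits. By divisibility, it is a multiset $G$ with
$|G|_{\ge a_j}=\fl{\tau}{a_j}$ for all $j$. Hence it maximizes $\val$ among
multisets of total length at most $\tau$, and $\sum_{a\in G}F(a)a=\opt(\tau)$.

For a sequence $\sigma$ over $A$, let $\sigma[\tau]$ be its longest prefix of
total length at most $s\tau$. We say that $\sigma$ \emph{covers} $\tau$ if
$\val(\sigma[\tau])\ge\opt(\tau)$. A \emph{plan} is an infinite sequence over
$A$, and it is \emph{safe} if it covers every $\tau\ge0$. A number $\Lambda>0$ is
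\emph{admissible} for $(\cL,s)$ if every weighted set with $A\subseteq\cL$ and
$F\le\Lambda$ has a safe plan. Admissibility is preserved when $\Lambda$
decreases or $s$ increases. The number $1$ is always admissible, as the plan
$a_1,a_1,\ldots$ shows.

Algorithm Ledger, given as Algorithm~\ref{a:ledger}, takes an admissible
$\Lambda$ as a parameter. It works in \emph{rounds} and keeps a debt $D_i$ for
the packets of length at least $\ell_i$. The sum of lengths started in a round is
at most $sH$, so all packets requested in line~\ref{ln:send} are in the queue.

\begin{algorithm}[ht]
\caption{Ledger$(\Lambda)$}\label{a:ledger}
\begin{algorithmic}[1]
\State $D_1,\dots,D_k\gets0$; \ $H\gets2\ell_k$
\Loop
  \State $u\gets$ current time
  \State $I\gets\{i:$ queued $\ell_i$-packets that arrived strictly before $u$
         have total length $\ge sH\}$
  \If{$I=\emptyset$} wait until the next error or time $u+H$, whichever is first
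  \Else
    \State $w_i\gets\Lambda(D_i+1)/\sum_{j\in I}(D_j+1)$ for $i\in I$
    \State $\sigma\gets$ a safe plan for $A=\{\ell_i:i\in I\}$ and
           $F(\ell_i)=\sum_{j\in I,\,j\le i}w_j$
    \State transmit $\sigma[H]$ without gaps; the round ends at the next error
           or at time $u+H$, whichever is first\label{ln:send}
    \State $\tau\gets$ duration of the round; \ $U\gets\sigma[\tau]$
    \For{$i\in I$}
      \State $\gamma_i\gets\fl{\tau}{\ell_i}-|U|_{\ge\ell_i}-|U|/\Lambda$; \
             $D_i\gets\max\{0,D_i+\gamma_i\}$
    \EndFor
    \If{$\tau=H$} $H\gets H+\ell_k$
    \EndIf
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\paragraph{Performance analysis of algorithm Ledger.}
In the next two lemmas $\alg$ is Ledger$(\Lambda)$, and hidden constants depend
only on $\cL$, $s$ and $\Lambda$. First we show that the debts grow slowly.

\begin{lemma}\label{l:debt}
If $\alg$ has delivered total length $S$ by the end of a round, then at that
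moment $H=O(1+S^{1/2})$ and $D_i=O(1+S^{3/4})$ for all $i$.
\end{lemma}

\begin{proof}
A round that increases $H$ from $h\ell_k$ to $(h+1)\ell_k$ delivers at least
$(h-1)\ell_k$. This gives the bound on $H$.

Consider a round with $I\ne\emptyset$. It delivers exactly $U$. The weights $w_i$
sum to $\Lambda$ and the plan is safe, so
\[
\sum_{i\in I}w_i\gamma_i=\opt(\tau)-\val(U)\le0\ .
\]
Thus $\sum_{i\in I}D_i\gamma_i\le\sum_{i\in I}|\gamma_i|$, and the round
increases $\sum_iD_i^2$ by at most $\sum_{i\in I}(2|\gamma_i|+\gamma_i^2)$.

If $U$ is empty, then $\opt(\tau)=0$. All $w_i$ are positive, so all $\gamma_i$
are zero. Otherwise $\tau<|U|+\ell_k\le(1+\ell_k/\ell_1)|U|$, and so
$|\gamma_i|=O(|U|)$. Since $|U|\le sH$, the increase is $O(H|U|)$ in both cases.
Summing over rounds gives $\sum_iD_i^2=O(HS)$.
\end{proof}

\begin{lemma}\label{l:alg}
For every offline schedule $\off$ and every time $t$,
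\[
L_\off(t)\le(1+1/\Lambda)\,L_\alg(t)+O\bigl(1+L_\alg(t)^{3/4}\bigr)\ .
\]
\end{lemma}

\begin{proof}
Let round $r$ start at time $u_r$, and let $u_N\le t<u_{N+1}$. We assign a
delivery to round $r$ if it is completed in $(u_r,u_{r+1}]$. Put
$S=L_\alg(u_N)$, and let $H$ denote the value of this variable in round $N$,
which is its largest value so far. In any one round up to $N$, $\off$ delivers at
most $H+\ell_k$. By Lemma~\ref{l:debt} it therefore suffices to bound
$L_\off(u_N)-S$.

Set $r_0=N$. For $i=1,\dots,k$, let $r_i$ be the last round $r\le r_{i-1}$ in
which $i\notin I$. It exists because $I=\emptyset$ in round $1$. For either
schedule, the deliveries in rounds before $N$ are partitioned into the following
classes, for $1\le i\le k$:
\begin{itemize}
\item[(a$_i$)] packets of length $\ell_i$ delivered in rounds $r<r_i$;
\item[(b$_i$)] packets of length at least $\ell_i$ delivered in rounds
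$r_i\le r<r_{i-1}$.
\end{itemize}

The packets of $\off$ in class (a$_i$) arrived strictly before $u_{r_i}$. As
$i\notin I$ in round $r_i$, the advantage of $\off$ in this class is at most
$sH$.

In class (b$_i$), the first two rounds give $\off$ an advantage of at most
$2(H+\ell_k)$. Consider a later round $r$ of this class. We have $i\in I$ in both
rounds $r-1$ and $r$. If there is an error at $u_r$, then $\off$ delivers at most
$\fl{\tau}{\ell_i}$ in packets of length at least $\ell_i$, since these lengths
are multiples of $\ell_i$. Its advantage in the round is then at most
$\gamma_i+|U|/\Lambda$. If there is no error at $u_r$, we add $\ell_k$ for a
packet that $\off$ may have started earlier. In this case round $r-1$ increased
the time limit by $\ell_k$, so all these additions total at most $H$.

The sum of $\gamma_i$ over consecutive rounds with $i\in I$ is at most the value
of $D_i$ after the last of them. The ranges of rounds in the classes (b$_i$) are
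disjoint, so the terms $|U|/\Lambda$ total at most $S/\Lambda$. By
Lemma~\ref{l:debt}, we obtain $L_\off(u_N)-S\le S/\Lambda+O(1+S^{3/4})$.
\end{proof}

Next we show that one weighted set without a safe plan is enough to defeat every
online algorithm.

\begin{lemma}\label{l:adv}
If $\Lambda>0$ is not admissible for $(\cL,s)$, then
$T(\cL,s)\le\Lambda/(1+\Lambda)$.
\end{lemma}

\begin{proof}
Take $(A,F)$ with $A\subseteq\cL$, $F\le\Lambda$ and no safe plan. Whether a plan
covers all times up to a given bound depends on a bounded number of its terms. By
K\H{o}nig's lemma, there is thus $H$ such that every plan fails to cover some
$\tau\le H$. Any such $\tau$ is at least $a_1$, because $\opt(\tau)>0$.

Fix a deterministic algorithm $\alg$. At time $0$ the adversary injects
$\lceil H/a\rceil$ packets of each length $a\in A$. It then works in phases, the
first of which starts at time $0$. At the start $u$ of a phase it simulates
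$\alg$ until $u+H$, with no further arrivals or errors. It extends the sequence
of delivered lengths arbitrarily to a plan $\sigma$, and picks $\tau\le H$ that
$\sigma$ does not cover. Schedule $\off$ sends the greedy packing of $\tau$. At
time $u+\tau$ the adversary causes an error, injects a copy of this packing, and
starts the next phase. Hence $\off$ starts all phases with the same queue, and
this queue contains the packing it needs.

In the phase, $\alg$ delivers a prefix of $\sigma[\tau]$, whose value is less
than $\opt(\tau)$. Let $x_a$ and $y_a$ be the total lengths of the packets of
length $a$ delivered by $\alg$ and $\off$ by the end of some phase. Summing over
phases gives
\[
\sum_a(1+F(a))\,x_a\le\sum_aF(a)\,y_a\ .
\]
Only injected packets can be delivered, so $y_a-x_a+B\ge0$ for $B=H+\ell_k$.
Therefore
\[
\sum_ax_a\le\sum_aF(a)(y_a-x_a+B)\le\Lambda\sum_a(y_a-x_a+B)\ .
\]
So $(1+\Lambda)L_\alg\le\Lambda L_\off+k\Lambda B$ at the end of every phase.
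During a phase $L_\alg$ grows by at most $sH$, and $L_\off$ by at least $a_1$.
It follows that $L_\off(t)\to\infty$ and
$\limsup_{t\to\infty} L_\alg(t)/L_\off(t)\le\Lambda/(1+\Lambda)$.
\end{proof}

Lemmas~\ref{l:alg} and~\ref{l:adv} give the characterization.

\begin{theorem}\label{t:char}
Let $\cL$ be divisible, let $s\ge1$, and let $\Lambda^*\in[1,\infty]$ be the
supremum of the numbers admissible for $(\cL,s)$. Then
$T(\cL,s)=\Lambda^*/(1+\Lambda^*)$, read as $1$ if $\Lambda^*=\infty$. For each
admissible $\Lambda$, the relative throughput of Ledger$(\Lambda)$ is at least
$\Lambda/(1+\Lambda)$.
\end{theorem}

\section{Throughput as a function of speed-up}\label{s:worst}

We now construct safe plans, and then show that the construction is optimal for
dyadic sets in the worst case. The idea is to move up through the lengths for as
long as the first packet $a_j$ can be completed by time $a_j$. To meet these
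deadlines we must leave out some shorter packets, which is costly when their
weights are high. But if their weights are high, a plan that never moves further
up is already valuable enough.

Fix $(A,F)$ with $F\le\Lambda$, and put $Q_j=\sum_{i<j}p_i(a_j-a_i)$. Directly
from the definitions, $Q_j\le\Lambda a_j$ and
\begin{align}
Q_{j+1}&=Q_j+F(a_j)(a_{j+1}-a_j)\ ,\label{e:Q}\\
\opt(\tau)&\le Q_j+F(a_j)\fl{\tau}{a_j}
  &&\text{if $j=d$ or $\tau<a_{j+1}$}\ ,\label{e:opt}\\
\opt(qa_j+\tau)&\le q\Lambda a_j+\opt(\tau)
  &&\text{if $q\in\{0,1,\ldots\}$ and $0\le\tau<a_j$}\ .\label{e:per}
\end{align}
A \emph{preamble for $a_j$} is a finite sequence $Y$ that covers all $\tau<a_j$
and satisfies $|Y|\le(s-1)a_j$ and $\val(Y)\ge Q_j$. The empty sequence is a
preamble for $a_1$. The following lemma lets us extend preambles by checking only
total lengths and values.

\begin{lemma}\label{l:ext}
Let $Y$ be a preamble for $a_j$. Let $V$ be a multiset over $\{a_1,\dots,a_j\}$,
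and put $u=|Y|+|V|$ and $v=\val(Y)+\val(V)$.
\begin{itemize}
\item[(a)] If $j=d$, then there is a safe plan.
\item[(b)] If $j<d$, $u\le(s-1)a_{j+1}$ and $v\ge Q_{j+1}$, then $a_{j+1}$ has a
preamble of total length $u$ and value at least $v$.
\item[(c)] If $j<d$, $u\le sa_{j+1}$ and $v\ge\Lambda a_{j+1}$, then there is a
safe plan.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a=a_j$. For an integer $t\ge1$, the sequence $Y$ followed by $t$ packets $a$
has total length at most $sta$ and value at least $Q_j+F(a)ta$. So it covers
every $\tau\in[ta,(t+1)a)$ to which~\eqref{e:opt} applies. In case (a), the plan
$Y,a,a,\ldots$ is therefore safe.

In the other cases, let $U$ be $Y$ followed by the greedy packing of $|V|$ with
lengths at most $a$, longest first. This packing consists of some number $N$ of
packets $a$ and a remainder of total length less than $a$. We have $|U|=u$ and
$\val(U)\ge v\ge Q_{j+1}$.

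We check that $U$ covers every $\tau<a_{j+1}$. Let $t=\lfloor\tau/a\rfloor$. If
$t=0$, then $Y$ covers $\tau$. If $1\le t\le N$, the first paragraph applies. If
$t>N$, then $|U|\le(s-1)a+ta\le s\tau$, so $U[\tau]=U$, while
$\opt(\tau)\le Q_{j+1}$ by~\eqref{e:opt}. This proves (b).

For (c), repeat $U$ forever. By time $qa_{j+1}+\tau$, where $\tau<a_{j+1}$, this
plan completes $q$ copies of $U$ and then $U[\tau]$. It is safe by~\eqref{e:per}.
\end{proof}

\paragraph{Construction of plans.}
Let $s=2-\delta$ with $0<\delta\le1/2$. Along with the preamble we keep two
multisets, which serve as shorter substitutes for a packet $a_j$. A \emph{state
at $a_j$} consists of a preamble $Y$ for $a_j$, multisets $W,Z$ over
$\{a_1,\dots,a_j\}$, and numbers $\eta\in[\delta,1/2]$ and $\theta$, such that
\begin{itemize}
\item[(S1)] $|Y|\le(1-\eta)a_j$;
\item[(S2)] $|Y|+|W|\le(2-2\eta)a_j$ and $\val(Y)+\val(W)\ge Q_j+\theta a_j$;
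\item[(S3)] $|Z|\le(1-2\eta)a_j$ and $\val(Z)\ge(\theta-1)a_j$;
\item[(S4)] $\theta\ge\log(1/\eta)$, \ $F(a_j)\ge\theta-1$, \ and
$Q_j\ge(\theta-2+2\eta)a_j$.
\end{itemize}
Informally, $\eta$ is the relative amount of length saved so far, and the smaller
it is, the more valuable the substitutes must be. At $a_1$ we take $Y$ and $Z$
empty, $W=\{a_1\}$, $\eta=1/2$ and $\theta=1$.

Suppose we have a state at $a_j$, with $j<d$. Choose the unit of length so that
$a_j=1$, and put
\[
\rho=a_{j+1},\qquad f=F(a_j),\qquad g=2+f-\theta\ge1\ .
\]
For integers $b\ge c\ge1$, let $V(b,c)$ be the multiset formed by
\begin{itemize}
\item $\frac{c-1}2$ copies of $Z$ and $b-1-\frac{c-1}2$ packets $a_j$, if $c$ is
odd;
\item $W$, $\frac c2-1$ copies of $Z$ and $b-1-\frac c2$ packets $a_j$, if $c$ is
even.
\end{itemize}
Adding up (S1)--(S3), and using $\val(Y)\ge Q_j$ for odd $c$, we get
\begin{align}
|Y|+|V(b,c)|&\le b-c\eta\ ,\label{e:len}\\
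\val(Y)+\val(V(b,c))&\ge Q_j+(b-1)f+
\begin{cases}b-1-(c-1)g/2&\text{for odd }c,\\
b-cg/2&\text{for even }c.\end{cases}\label{e:val}
\end{align}
Let $n=\max\{1,\min\{\rho,\lfloor2\rho/g\rfloor\}\}$. Note that
\begin{equation}\label{e:n}
n\ge2\ \Rightarrow\ ng\le2\rho\ ,\qquad\qquad
n<\rho\ \Rightarrow\ (n+1)g>2\rho\ .
\end{equation}
If $n\eta/\rho\ge\delta$, the construction moves on to $a_{j+1}$. Otherwise it
\emph{stops}. The next two lemmas treat these two cases.

\begin{lemma}\label{l:step}
If $n\eta/\rho\ge\delta$, then there is a state at $a_{j+1}$ with parameters
$\eta'=n\eta/\rho$ and $\theta'=\theta+(1-n/\rho)g$.
\end{lemma}

\begin{proof}
Clearly $\eta'\in[\delta,1/2]$, and $Q_{j+1}=Q_j+(\rho-1)f$ by~\eqref{e:Q}.

For $(b,c)=(\rho,n)$ the last term of~\eqref{e:val} is nonnegative. This is clear
for $n=1$ and follows from~\eqref{e:n} for even $n$. For odd $n\ge3$,
\eqref{e:n} gives $(n-1)g/2\le\rho-\rho/n\le\rho-1$. The bound
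in~\eqref{e:len} equals $(1-\eta')\rho\le(s-1)\rho$. Thus Lemma~\ref{l:ext}(b),
applied to $V(\rho,n)$, gives a preamble $Y'$ for $a_{j+1}$ that satisfies (S1).

The multiset $V(2\rho,2n)$ consists of $W$, $n-1$ copies of $Z$ and at least
$\rho-1$ packets $a_j$. So it contains $V(\rho,n)$, and we let $W'$ be the
difference. Then $|Y'|+|W'|\le2\rho-2n\eta=(2-2\eta')\rho$, and
\[
\val(Y')+\val(W')\ge Q_{j+1}+\rho f+2\rho-ng=Q_{j+1}+\theta'\rho\ .
\]
This is (S2). Let $Z'$ consist of $n$ copies of $Z$ and $\rho-n$ packets $a_j$.
Then $|Z'|\le(1-2\eta')\rho$ and
$\val(Z')\ge n(\theta-1)+(\rho-n)(1+f)=(\theta'-1)\rho$, which is (S3).

It remains to check the three inequalities in (S4). The first is unchanged if
$n=\rho$. If $n<\rho$, then by~\eqref{e:n}, the bound $(1+1/n)^{n+1}\le4$ and
Bernoulli's inequality,
\[
\theta'-\theta\ge\frac{2(\rho-n)}{n+1}\ge(\rho-n)\log\Bigl(1+\frac1n\Bigr)
\ge\log\frac\rho n=\log\frac{\eta}{\eta'}\ .
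\]
For the second, note that $ng\ge\rho$. This follows from $g\ge1$ if $n=\rho$, and
from~\eqref{e:n} otherwise. Hence
$F(a_{j+1})\ge f=\theta'-2+ng/\rho\ge\theta'-1$. For the third, $g\ge2\eta$ gives
\[
Q_{j+1}\ge\rho(\theta-2)+(\rho-1)g+2\eta
\ge\rho(\theta-2)+(\rho-n)g+2n\eta=(\theta'-2+2\eta')\rho\ .\qedhere
\]
\end{proof}

Define $\lambda(\delta)=2\log(1/\delta)-2+2\delta$. This function is decreasing
on $(0,1]$, and $\lambda(2^{-m})=\Lambda_m$.

\begin{lemma}\label{l:stop}
Suppose that $n\eta/\rho<\delta$. Then a safe plan exists in each of the
following cases:
\begin{itemize}
\item[(a)] $\eta=\delta$ and $\Lambda\le2\log(1/\delta)+\delta$;
\item[(b)] $\delta\le1/4$ and $\Lambda\le\lambda(\delta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N=\lceil\delta\rho/\eta\rceil$. Then $n<N\le\rho$, so $g>2\rho/N\ge2$
by~\eqref{e:n}. We apply Lemma~\ref{l:ext}(c) to $V=V(2\rho,N)$.
By~\eqref{e:len}, $u\le2\rho-N\eta\le s\rho$. Since $g\ge2$, the last term
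of~\eqref{e:val} is at least $2\rho-Ng/2$ for either parity of $N$. Substituting
$f=\theta-2+g$ and $Q_j\ge\theta-2+2\eta$, we obtain
$v\ge2\rho(\theta-1)+2\eta+(2\rho-1-N/2)g$. Therefore
\begin{equation}\label{e:stop}
\frac v\rho\ \ge\ 2\log\frac1\eta+\frac{2\eta}\rho-3+\frac{4\rho-2}N\ .
\end{equation}
We need $v/\rho\ge\Lambda$.

In case (a) we have $N=\rho$. The right side of~\eqref{e:stop} equals
$2\log(1/\delta)+1-(2-2\delta)/\rho$, which is at least $2\log(1/\delta)+\delta$
because $\rho\ge2$.

In case (b), put $y=\rho/(N-1)>1$. The choice of $N$ gives $\eta<\delta y$.
Suppose first that $N=2$, so that $y=\rho$. The right side of~\eqref{e:stop} is
decreasing in $\eta\in(0,\rho]$, and $\log\rho\le\rho-1$. Hence
\[
v/\rho\ge2\log(1/\delta)-2\log\rho+2\delta+2\rho-4\ge\lambda(\delta)\ .
\]
If $N\ge3$, then $(4\rho-2)/N=4y-(4y+2)/N\ge(8y-2)/3$. The inequality
$\log y\le y-0.9$ holds for all $y>0$, so
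\[
v/\rho\ge2\log(1/\delta)-2(y-0.9)-3+(8y-2)/3
\ge2\log(1/\delta)-1.2\ge\lambda(\delta)\ .\qedhere
\]
\end{proof}

\paragraph{A matching upper bound.}
Now we let the weight grow by one with every doubling of the length. This forces
a safe plan to spend so long on short packets that it is late for the longest
one.

\begin{lemma}\label{l:hard}
Let $m\ge1$, $\cL_m=\{1,2,4,\dots,2^m\}$ and $1\le s<s_{m+1}$. No number greater
than $\Lambda_m$ is admissible for $(\cL_m,s)$.
\end{lemma}

\begin{proof}
Let $M=2^m$ and $\varepsilon>0$. Take $A=\cL_m$, with $F(2^i)=i+\varepsilon$ for
$0\le i<m$ and $F(M)=\Lambda_m+2\varepsilon$. Suppose that $\sigma$ is a safe
plan. Let $P_j$ be the total length preceding its first packet of length at least
$2^j$, with $P_j=\infty$ if there is none.

We claim that $P_j\ge2^j-1$ for $0\le j\le m$. Otherwise take the least $j$ for
which this fails. Then $j\ge1$ and $P_j\le2^j-2$. Let $U$ be the prefix of total
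length $P_j$, and let $\tau=P_j+1$. Since $P_j+2^j\ge2\tau>s\tau$, the sequence
$\sigma[\tau]$ is a prefix of $U$. For $1\le i<j$, the number $|U|_{\ge2^i}$ is a
multiple of $2^i$ and is at most $P_j-P_i\le\tau-2^i$. So it is at most
$\fl{\tau}{2^i}-2^i$, and
\[
\val(U)\le(1+\varepsilon)P_j+\sum_{i=1}^{j-1}\fl{\tau}{2^i}-(2^j-2)
<\varepsilon\tau+\sum_{i=1}^{j-1}\fl{\tau}{2^i}\le\opt(\tau)\ .
\]
This contradicts safety and proves the claim.

Now let $U=\sigma[M]$. Since $sM<2M-1$, we have $|U|\le2M-2$. By the claim,
$|U|_{\ge2^i}\le2M-1-2^i$ for $0\le i\le m$. Rounding down to a multiple of $2^i$
gives $|U|_{\ge2^i}\le2M-2^{i+1}$. In particular $U$ contains no packet $M$, and
\[
\val(U)\le\varepsilon(2M-2)+\sum_{i=0}^{m-1}(2M-2^{i+1})
<(\Lambda_m+2\varepsilon)M=\opt(M)\ .
\]
So there is no safe plan, for any $\varepsilon>0$.
\end{proof}

\begin{theorem}\label{t:stairs}
Let $m\ge1$ and $s_m\le s<s_{m+1}$. Then
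\[
\Tdy(s)=T(\cL_m,s)=T_m=1-\frac1{2m-1+2^{1-m}}\ .
\]
If $m\le2$, then also $\Tdiv(s)=T_m$. If $m\ge3$, then
\[
T_{m-1}\ \le\ \frac{\lambda(2-s)}{1+\lambda(2-s)}\ \le\ \Tdiv(s)\ \le\ T_m\ ,
\]
and in particular $\Tdiv(s)$ tends to $T_m$ as $s$ increases to $s_{m+1}$.
\end{theorem}

\begin{proof}
Lemma~\ref{l:hard} and Theorem~\ref{t:char} give
$\Tdiv(s)\le\Tdy(s)\le T(\cL_m,s)\le T_m$. For the lower bounds it suffices, by
Theorem~\ref{t:char}, to exhibit admissible numbers. The case $m=1$ holds because
$\Lambda_1=1$ is always admissible. For $m\ge2$ we run the construction. If it
reaches $a_d$, Lemma~\ref{l:ext}(a) gives a safe plan, so only the case in which
it stops needs attention.

For divisible sets and $m=2$, run it at speed-up $s_2$, that is, with
$\delta=1/2$. Then $\eta=\delta$ in every state, and Lemma~\ref{l:stop}(a) shows
that $\Lambda_2=5/2$ is admissible. For divisible sets and $m\ge3$, run it with
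$\delta=2-s\le2^{1-m}$. Lemma~\ref{l:stop}(b) shows that
$\lambda(\delta)\ge\Lambda_{m-1}$ is admissible.

Finally, let $A$ be dyadic and $m\ge2$. Add to $A$ all missing lengths
$2^ia_1<a_d$, and give each the weight of the next shorter original length. This
does not change $\opt$. A safe plan for the enlarged set yields one for $A$:
split each added packet into packets of that next shorter length. So we may
assume that $\rho=2$ in every step. Run the construction at speed-up $s_m$, that
is, with $\delta=2^{1-m}$. Each step keeps or halves $\eta$, so $\eta$ is always
a power of two. The construction stops only if $\eta/2<\delta\le\eta$, which
forces $\eta=\delta$. By Lemma~\ref{l:stop}(a), the number
$2\log(1/\delta)+\delta=\Lambda_m$ is admissible.
\end{proof}

\begin{corollary}
For $1<s<2$ we have $\Tdiv(s)\le\Tdy(s)<s/2$. As $s$ increases to $2$, both
functions are of the form
\[
1-\frac1{2\log\frac1{2-s}+O(1)}\ .
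\]
For either class of sets, the threshold speed-up for worst-case relative
throughput $1-\varepsilon$ is $2-\Theta(2^{-1/(2\varepsilon)})$ as
$\varepsilon\to0$.
\end{corollary}

\begin{proof}
Let $s_m\le s<s_{m+1}$. If $m=1$, then $T_1=1/2<s/2$. If $m\ge2$, then
$1-T_m>1/(2m)\ge2^{-m}\ge1-s/2$. The other statements follow from
Theorem~\ref{t:stairs}, since $m-1\le\log\frac1{2-s}<m$.
\end{proof}

For example, $T_{10}<0.95$, so a guarantee of $95\%$ requires
$s\ge s_{11}>1.999$.

\subsection{Widely separated lengths}

The steps of the staircase come from lengths that are close to each other. When
consecutive lengths are far apart, the linear law reappears.

\begin{theorem}\label{t:sep}
Let $\cL$ be divisible, with $k\ge2$ and $\ell_{i+1}/\ell_i\ge r\ge2$ for all
$i<k$. For $1\le s\le2$,
\[
\Bigl(1-\frac1r\Bigr)\frac s2\ \le\ T(\cL,s)\ \le\
\Bigl(1-\frac1r\Bigr)^{-1}\frac s2\ .
\]
\end{theorem}

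\begin{proof}
\emph{Lower bound.} Put $\beta=s-1-1/(r-1)<1$. If $\beta\le0$, the claimed bound
is at most $1/2$ and so it holds. Otherwise we show that
$\Lambda=s(1-1/r)/(1-\beta)$ is admissible. Suppose that $a_j$ has a preamble and
$j<d$. As before, let $a_j=1$, $\rho=a_{j+1}\ge r$ and $f=F(a_j)$. The number
$N=\lfloor(s-1)(\rho-1)\rfloor$ satisfies $N\ge\beta(\rho-1)$ and
$N+\rho\ge s(\rho-1)$.

If $f\le\beta(1+f)$, let $V$ consist of $N$ packets $a_j$. Then $u\le(s-1)\rho$
and $v\ge Q_j+(\rho-1)f$, so Lemma~\ref{l:ext}(b) gives a preamble for $a_{j+1}$.
Otherwise $1+f>1/(1-\beta)$, and we let $V$ consist of $N+\rho$ packets $a_j$.
Then $u\le s\rho$ and $v\ge s(\rho-1)/(1-\beta)\ge\Lambda\rho$, so
Lemma~\ref{l:ext}(c) gives a safe plan. If we reach $a_d$, Lemma~\ref{l:ext}(a)
applies. Since $\beta>0$ means $s/r>1/(r-1)$, Theorem~\ref{t:char} yields
\[
T(\cL,s)\ge\frac{\Lambda}{1+\Lambda}=\frac{s(1-1/r)}{2+1/(r-1)-s/r}
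\ge\Bigl(1-\frac1r\Bigr)\frac s2\ .
\]

\emph{Upper bound.} Take two lengths from $\cL$ and scale them to
$A=\{1,\rho\}$, where $\rho\ge r$. Put $\alpha=(s-1)\rho/(\rho-1)$. If
$\alpha\ge1$, then $s\ge2-1/r$ and the claimed bound exceeds $1$. So let
$\alpha<1$, which implies $s<2$. Choose $f>0$ with $f/(1+f)>\alpha$, and
$\Lambda>s(1+f)$. Set $F(1)=f$ and $F(\rho)=\Lambda$.

Consider a plan with $N$ short packets before its first long one, where possibly
$N=\infty$. If $N>(s-1)\rho$, then by time $\rho$ it completes only short
packets. Their value is at most $s\rho(1+f)<\Lambda\rho=\opt(\rho)$. Otherwise
let $\tau=\lceil(N+\rho)/s\rceil-1\ge1$. The long packet is not completed by time
$\tau$, and
\[
\frac N\tau\le\frac{sN}{N+\rho-s}\le\alpha<\frac f{1+f}\ ,
\]
because the second expression is increasing in $N$. The value completed by time
$\tau$ is thus at most $N(1+f)<f\tau\le\opt(\tau)$. So no plan is safe.

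We may take $\Lambda$ arbitrarily close to $s/(1-\alpha)$. By Lemma~\ref{l:adv},
\[
T(\cL,s)\le\frac s{s+1-\alpha}=\frac s{2-(s-1)/(\rho-1)}\le\frac s{2-2/r}\ .
\qedhere
\]
\end{proof}

\begin{corollary}\label{c:pairs}
Let $m\ge4$. Every two-element subset $A$ of $\cL_m$ satisfies
$T(A,s_m)\ge1-2^{1-m}$, whereas $T(\cL_m,s_m)<1-1/(2m)\le1-2^{1-m}$.
\end{corollary}

\begin{proof}
Let $\rho$ be the ratio of the two lengths in $A$. If $\rho\le2^{m-1}$, then
$\rho-1\le(s_m-1)\rho$. By Lemma~\ref{l:ext}(b), $\rho-1$ short packets form a
preamble for the long one, whatever the weights. By Lemma~\ref{l:ext}(a) every
$\Lambda$ is then admissible, and $T(A,s_m)=1$. If $\rho=2^m$,
Theorem~\ref{t:sep} gives $T(A,s_m)\ge(1-2^{-m})^2$. The statement about $\cL_m$
follows from Theorem~\ref{t:stairs}.
\end{proof}

\section{Conclusions}

For divisible packet lengths and speed-ups between $1$ and $2$, the optimal
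deterministic relative throughput is linear in the limit of widely separated
lengths, but not in the worst case. For powers of two, the worst-case guarantee
improves only when the distance from the speed-up to $2$ is halved, and $m$
halvings still leave a loss of about $1/(2m)$.

We leave open whether $\Tdiv(s)=\Tdy(s)$ also for $7/4\le s<2$. By
Theorem~\ref{t:char}, this is a question about safe plans alone. It would also be
interesting to know whether the additive term in Lemma~\ref{l:alg} can be made
constant. Finally, our characterization uses the fact that one greedy packing is
optimal for all length thresholds at once. This fails without divisibility, and
we do not determine the trade-off for arbitrary lengths.

\end{document}
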